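# A Short Proof of a 9-Approximation for Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the *stochastic Steiner forest* problem, a random set of vertex pairs will have to be connected, and every edge becomes λ times more expensive once this set is known. How much of the network should be built in advance? Gupta and Kumar gave two proofs that a constant-factor approximation is possible: one by a primal-dual algorithm guided by an LP solution, and one through the analysis of a greedy algorithm. We give a short, self-contained proof that uses only ordinary moat growing. Our algorithm is randomized, needs ⌊λ⌋ samples from the distribution, and has expected cost at most 9 times the optimum.

**Keywords:** Approximation Algorithms, Stochastic Optimization, Steiner Forest

## 1. INTRODUCTION

A natural way to plan for random demands is to draw a few samples, build a solution for them, and repair it when the true demands appear. For many problems this is within a constant factor of the best plan. The work lies in showing that the repair is cheap.

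This step has been difficult for *Stochastic Steiner Forest*. Here we have an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, an inflation factor $\lambda\ge1$ common to all edges, and an arbitrary distribution $\pi$ over *scenarios*, which are sets of vertex pairs. We first buy a set $E_0$ of edges. A scenario $D$ is then drawn from $\pi$, and we buy a set $E_D$ such that $E_0\cup E_D$ connects every pair of $D$. Let $\mathsf{OPT}$ be the least possible value of

$$c(E_0)+\lambda\cdot\mathbf E_{D\leftarrow\pi}[\,c(E_D)\,].\tag{1.1}$$

We give a new proof of the main theorem of Gupta and Kumar [8], with an explicit constant.

**Theorem 1.1** *Stochastic Steiner Forest has a randomized algorithm of expected cost at most $9\cdot\mathsf{OPT}$. It uses $\lfloor\lambda\rfloor$ independent samples from $\pi$, and time polynomial in $\lambda$ and the size of $G$. If $\pi$ is given as a list of scenarios and their probabilities, the same guarantee can be obtained in time polynomial in the input length, for every $\lambda$.*

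The proof in [8] passes to a facility location problem, solves its LP relaxation, and uses the solution to steer two primal-dual processes, one of which works scale by scale. The simplest previous proof we know is the later one in [9], which uses sampling and has three parts. It analyzes the "gluttonous" greedy algorithm by an amortized charging argument against an evolving near-optimal forest. It transfers this analysis to a timed variant. It then bounds the repair cost by matching a run of that variant against a run of a primal-dual algorithm.

Our first stage, like that of [9], is a primal-dual forest on the samples. We replace all three parts of the analysis by two counting arguments about one quantity. The first stage partitions the vertices into *clusters*. The *width* of a set of vertices is the largest distance from one of them to a partner in the samples. Let $X$ be the set of repair edges, and let $\Delta$ be the drop in total width when clusters are merged along $X$. We show that

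$$c(X)\le 2\xi+\Delta\qquad\text{and}\qquad 2\Delta\le c(X),$$

where $\xi$ is the moat growth for which the new scenario alone is responsible. The first inequality comes from the usual degree count in a forest. The second holds because $X$ must cross the first-stage moats in order to merge clusters. Together they give $c(X)\le4\xi$, and $\xi$ is small on average because the new scenario is distributed like each of the samples.

Each inequality concerns a single run of moat growing, so we never have to match the moats of one run with those of another.

### 1.1 Related Work

Moat growing for Steiner forest is due to Agrawal, Klein and Ravi [1] and Goemans and Williamson [6]. Our pruning rule and degree count follow the prize-collecting algorithm of [6]. Könemann, Leonardi, Schäfer and van Zwam [14] keep each terminal active for half the distance to its partner. Lemma 2.2 is their bound, extended to longer times, and its proof follows the idea of their lifted-cut relaxation.

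Approximation algorithms for two-stage problems were developed in [11, 13, 15, 16]. The sampling scheme and the symmetry argument of Section 4.3 are the *boosted sampling* method of Gupta, Pál, Ravi and Sinha [11]. That method needs *strict* cost shares, meaning that the shares of new demands pay for the repair. For a single new pair, such shares were found in [10] and improved in [4, 5]. The idea of making repairs cheap by growing moats for longer than necessary comes from [10, 4]. Strict shares for an arbitrary set of new pairs were first obtained in [9], which is the closest earlier work.

Width is used as a potential in [9, 7]. Our clusters are the maximal *actively connected* sets of Ahmadi et al. [2], in the form defined by Gupta and Traub [12]. Lemma 3.6 of [12] bounds the cost of a forest after contracting such sets. It is a relative of our Lemma 3.1(c), in which the contracted sets are arbitrary and a width term is subtracted. The idea that moats certify that clusters are expensive to merge appears in the prize-collecting clustering of Bateni, Hajiaghayi and Marx [3].

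What is new here, to our knowledge, is to derive strictness by bounding the same drop in width from both sides. We prove everything that we use.

## 2. NOTATION AND PRELIMINARIES

Let $d$ be the shortest-path distance in $G$. We assume that every pair that can occur is at finite distance. For a set $S$ of pairs, $\mathsf{sf}(S)$ is the least cost of a forest connecting all of them, and

$$\ell_S(v)=\max\{d(u,v):\{u,v\}\in S\},$$

with $\ell_S(v)=0$ if $v$ is in no pair. An edge *leaves* a vertex set if exactly one of its ends is in the set. A set *separates* two vertices if it contains exactly one of them. For a partition $\mathcal P$ of $V$ and $X\subseteq E$, the partition $\mathcal P+X$ is obtained by merging parts that are joined by edges of $X$.

**Lifetimes and width.** Suppose each vertex $v$ has a *lifetime* $\tau(v)\ge0$. We call $v$ *active* at time $t\ge 0$ if $t<\tau(v)$, and we call a set active if it contains an active vertex. Let $n_t(\mathcal P)$ be the number of parts of $\mathcal P$ that are active at time $t$. The *width* of $\mathcal P$ is

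$$w(\mathcal P,\tau)=\sum_{A\in\mathcal P}\max_{v\in A}\tau(v)=\int_0^\infty n_t(\mathcal P)\,dt.\tag{2.2}$$

It is nondecreasing in $\tau$, and scaling $\tau$ scales it by the same factor.

**The process $\mathsf{Grow}(\tau)$.** We maintain a forest on $V$, initially without edges. The vertex sets of its components are the *moats*. Each active moat adds load at unit rate to every edge leaving it. Whenever an edge $e$ between different moats has load $c_e$, we add it to the forest, treating simultaneous edges one at a time in a fixed order. Nothing changes after time $\max_v\tau(v)$. There are $O(|V|)$ merges and deactivations, and the process can be simulated in polynomial time.

Let $T_t$ be the forest after all additions at time $t$, let $\mathcal M_t$ be its set of moats, and let $T$ be the final forest. For $X\subseteq E$, let $a_t(X)$ be the number of pairs $(e,U)$ such that $e\in X$ leaves the active moat $U\in\mathcal M_t$. This is the rate at which $X$ is loaded, so

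$$\int_0^\infty a_t(X)\,dt\le c(X),\qquad\text{with equality if }X\subseteq T.\tag{2.3}$$

The *total growth* is $Y(\tau)=\int_0^\infty n_t(\mathcal M_t)\,dt$. We need two standard facts.

**Claim 2.1** *If $\tau(u),\tau(v)\ge d(u,v)/2$, then $u$ and $v$ share a moat from time $d(u,v)/2$ on.*

PROOF. Let $P$ be a shortest $u$–$v$ path. If the claim fails, the moats of $u$ and $v$ are distinct and active at all times $t<d(u,v)/2$, so $a_t(P)\ge2$ at these times. At time $d(u,v)/2$, every edge of $P$ is therefore fully loaded and has both ends in one moat. This is a contradiction. □

**Lemma 2.2** *For every set $S$ of pairs and every $\theta\ge\frac12$, we have $Y(\theta\ell_S)\le(\theta+\frac12)\cdot\mathsf{sf}(S)$.*

PROOF. Fix an optimal forest for $S$, and a tree $K$ of it that contains a pair of $S$. Let $\{u,v\}$ be such a pair with $d(u,v)$ largest, and let $P$ be the $u$–$v$ path in $K$. Let $m_t$ be the number of moats containing an active vertex of $K$ at time $t$. Then $m_t=0$ for $t\ge\theta\,d(u,v)$.

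Every moat $U$ counted by $m_t$ satisfies

$$\#\{\text{edges of }K\setminus P\text{ leaving }U\}+\tfrac12\,\#\{\text{edges of }P\text{ leaving }U\}+\tfrac12\,|U\cap\{u,v\}|\ \ge\ 1 .$$

Indeed, if $U$ contains no vertex of $P$, the first term is at least 1. Otherwise, walk along $P$ in both directions from a vertex in $U$. Each of the two walks either leaves $U$ or ends inside it, and so contributes $\frac12$.

Summing over $U$ gives $m_t\le a_t(K\setminus P)+\frac12a_t(P)+1$. We integrate up to time $\theta\,d(u,v)$, and use (2.3) and $d(u,v)\le c(P)\le c(K)$:

$$\int_0^\infty m_t\,dt\le c(K)-\tfrac12c(P)+\theta\,c(P)\le(\theta+\tfrac12)\,c(K).$$

Every active moat is counted for some tree $K$, so summing over the trees proves the lemma. □

## 3. THE ALGORITHM

### 3.1 High-Level Algorithm

The algorithm has one phase for each stage. Both phases run $\mathsf{Grow}$ on $G$ and buy a pruned subset of its forest. Phase I gives long lifetimes to the sampled pairs, and records a partition of $V$ into clusters that it has connected. Phase II gives short lifetimes to the sampled and the actual pairs together, and treats each cluster as a single vertex when pruning. We describe the pruning first.

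### 3.2 Pruning the Forest

Fix a run of $\mathsf{Grow}(\tau)$ and any partition $\mathcal P$ of $V$. Let $G/\mathcal P$ be the multigraph obtained by identifying the vertices in each part. The *blocks* at time $t$ are the parts of $\mathcal B_t=\mathcal P+T_t$. Each block is a union of moats and also a union of parts of $\mathcal P$. A set is a *dead block* if, at some time, it is a block and is not active.

The procedure $\mathsf{Prune}(\mathcal P)$ has two steps.

**Step 1: Removing Cycles.** Scan the edges of $T$ in the order they were added. Keep an edge unless it is a loop in $G/\mathcal P$ or closes a cycle there with edges already kept. The resulting set $T'$ is a forest in $G/\mathcal P$, and $\mathcal P+(T'\cap T_t)=\mathcal B_t$ for all $t$.

**Step 2: Removing Dead Ends.** Start with $X=T'$. While some dead block has exactly one edge of $X$ leaving it, delete that edge. Output $X$.

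The blocks form a laminar family, so this takes polynomial time.

**Lemma 3.1** *The output $X$ of $\mathsf{Prune}(\mathcal P)$ has the following properties.*

*(a) If $u,v$ share a block at some time and no dead block separates them, then they lie in the same part of $\mathcal P+X$.*

*(b) If $\tau(u),\tau(v)\ge d(u,v)/2$, then $u,v$ lie in the same part of $\mathcal P+X$.*

*(c) $\displaystyle c(X)\le2\int_0^\infty n_t(\mathcal B_t)\,dt-2\,w(\mathcal P+X,\tau)$.*

PROOF. If $u,v$ ever share a block, then $T'$ contains a unique path between them in $G/\mathcal P$. Suppose Step 2 deletes an edge of this path. Let $f$ be the first such edge, deleted on account of the dead block $B$. The whole path was present at that moment, so $f$ is its only edge leaving $B$. Hence

$$f\text{ leaves a dead block that separates }u\text{ and }v.\tag{$*$}$$

This proves (a). For (b), a block containing $u$ or $v$ can be inactive only at a time $t\ge d(u,v)/2$. By Claim 2.1, the two vertices share a block at all such times, so (a) applies.

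For (c), fix $t$, and let $H$ be the graph with node set $\mathcal B_t$ and edge set $X\setminus T_t$. It is a forest by Step 1, and it has no inactive leaf by Step 2. Consider a tree of $H$ with $p\ge1$ active nodes and $q$ inactive nodes. Its degrees sum to $2(p+q-1)$ and its inactive nodes have degree at least 2, so the degrees of its active nodes sum to at most $2(p-1)$.

An edge of $X$ that leaves an active moat is not in $T_t$. It is therefore an edge of $H$, incident to the active block containing that moat. So if $h$ trees of $H$ contain an active node, then

$$a_t(X)\le2\,(n_t(\mathcal B_t)-h).$$

We claim that $h\ge n_t(\mathcal P+X)$. It suffices to show that two vertices $u,v$ that are active at time $t$, and whose blocks are in the same tree of $H$, lie in the same part of $\mathcal P+X$. Their path in $T'$ uses only edges of $X\cup T_t$. If it is not contained in $X$, then by $(*)$ some edge $f\in T_t$ leaves a block of some time $t'$ that is inactive at time $t'$ and contains $u$ or $v$. Since $u$ and $v$ are active at time $t$, we have $t'>t$. But then $f\in T_{t'}$, so $f$ leaves no block of time $t'$. This contradiction proves the claim.

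Thus $a_t(X)\le2n_t(\mathcal B_t)-2n_t(\mathcal P+X)$. Since $X\subseteq T$, integrating and using (2.2) and (2.3) gives (c). □

### 3.3 Phase I: Connecting the Samples

Draw $k=\lfloor\lambda\rfloor$ independent scenarios $D_1,\dots,D_k$ from $\pi$, and let $S$ be their union. Run $\mathsf{Grow}(2\ell_S)$, apply $\mathsf{Prune}$ with the partition into singletons, and buy the output $E_0$.

By Lemma 3.1(b), $E_0$ connects every pair of $S$. The blocks here are just the moats, so Lemma 3.1(c) and Lemma 2.2 give

$$c(E_0)\le2\,Y(2\ell_S)\le5\cdot\mathsf{sf}(S).\tag{3.4}$$

**Definition 3.2 (Clusters)** *Let $\sigma(v)$ be the first time in Phase I at which the moat containing $v$ is inactive. Two vertices $u,v$ are in the same* cluster *if $\sigma(u)=\sigma(v)$ and they share a moat at that time. We write $\mathcal C$ for the partition of $V$ into clusters, and $\sigma(C)$ for the common value of $\sigma$ on a cluster $C$.*

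**Claim 3.3** *The following hold for every cluster $C$.*

*(i) At any time $t\ge\sigma(C)$, the cluster $C$ lies in a single moat.*

*(ii) At any time $t<\sigma(C)$, every moat meeting $C$ is active, and meets no other cluster $C'$ with $t<\sigma(C')$.*

*(iii) The edges of $E_0$ connect all vertices of $C$.*

PROOF. Part (i) and the first half of (ii) follow from the definition. If $u,v$ share a moat at a time $t<\min\{\sigma(u),\sigma(v)\}$, then they share a moat ever after. Hence $\sigma(u)=\sigma(v)$ and they are in the same cluster, which completes (ii).

By (i) and (ii), an inactive moat that meets $C$ contains $C$. So (iii) follows from Lemma 3.1(a). □

### 3.4 Phase II: Connecting the Actual Demands

When the scenario $D$ arrives, run $\mathsf{Grow}(\frac12\ell_{S\cup D})$ from scratch in the original graph $G$. Apply $\mathsf{Prune}(\mathcal C)$ to this run, and buy the output $E_D$.

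By Lemma 3.1(b), each pair of $D$ lies in one part of $\mathcal C+E_D$. Since $E_0$ connects each cluster, $E_0\cup E_D$ is feasible for $D$.

## 4. ANALYSIS OF THE ALGORITHM

It remains to pay for $E_D$. We first show that reducing the width of $\mathcal C$ is expensive. We then deduce that $E_D$ can be charged to the moats that only $D$ keeps active. Both statements hold for all $S$ and $D$; randomness enters only in Section 4.3. Throughout, $w(\mathcal P)$ stands for $w(\mathcal P,\ell_S)$.

### 4.1 Relating Width and Cost

**Lemma 4.1** *Every $X\subseteq E$ satisfies $w(\mathcal C)-w(\mathcal C+X)\le\frac12\,c(X)$.*

PROOF. This proof refers to the run of Phase I, whose lifetimes are $2\ell_S$. Fix a time $t$. For each cluster $C$ that is active at time $t$, let $U_C$ be the union of the moats of time $t$ that meet $C$. Such a cluster contains an active vertex, so $t<\sigma(C)$. By Claim 3.3(ii), the sets $U_C$ are pairwise disjoint and consist of active moats.

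Each $U_C$ is also a union of clusters. Indeed, a cluster $C'\ne C$ that meets $U_C$ has $\sigma(C')\le t$ by Claim 3.3(ii), and so lies within a single moat by Claim 3.3(i).

Two cases arise for each $C$:

- Some edge of $X$ leaves $U_C$. Then it leaves an active moat inside $U_C$, which contributes to $a_t(X)$.
- No edge of $X$ leaves $U_C$. Then the part of $\mathcal C+X$ containing $C$ lies inside $U_C$, and it contributes to $n_t(\mathcal C+X)$.

As the sets $U_C$ are disjoint, we get

$$n_t(\mathcal C)\le a_t(X)+n_t(\mathcal C+X).$$

Integrating, and using (2.2) and (2.3), gives $2w(\mathcal C)\le c(X)+2w(\mathcal C+X)$. □

### 4.2 Paying for the Second Stage

Consider now the run of Phase II, whose lifetimes are $\frac12\ell_{S\cup D}$. Call a moat *private* at time $t$ if it is active but contains no vertex $v$ with $t<\frac12\ell_S(v)$. Define

$$\xi(S,D)=\int_0^\infty\#\{\text{private moats at time }t\}\,dt .$$

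**Lemma 4.2** $c(E_D)\le4\,\xi(S,D)$.

PROOF. Consider an active block at time $t$. If it contains a vertex $v$ with $t<\frac12\ell_S(v)$, then it contains the whole cluster of $v$. Otherwise it contains a private moat. The blocks are disjoint, so

$$n_t(\mathcal B_t)\le\#\{C\in\mathcal C:\ t<\tfrac12\max_{v\in C}\ell_S(v)\}+\#\{\text{private moats at time }t\}.$$

Integrating gives $\int_0^\infty n_t(\mathcal B_t)\,dt\le\frac12w(\mathcal C)+\xi(S,D)$. We also have $w(\mathcal C+E_D,\frac12\ell_{S\cup D})\ge\frac12w(\mathcal C+E_D)$, because $\ell_{S\cup D}\ge\ell_S$. Lemma 3.1(c) followed by Lemma 4.1 now yields

$$c(E_D)\ \le\ 2\xi(S,D)+w(\mathcal C)-w(\mathcal C+E_D)\ \le\ 2\xi(S,D)+\tfrac12\,c(E_D).$$

Rearranging proves the lemma. □

### 4.3 Bounding the Expected Cost

**Proof of Theorem 1.1.** Fix an optimal strategy $E_0^*,\{E^*_D\}$. Write $\mathsf{OPT}=Z_1+Z_2$, where $Z_1=c(E_0^*)$ and $Z_2=\lambda\,\mathbf E[c(E_D^*)]$. A union of scenarios can be connected by $E_0^*$ together with their optimal second-stage sets. Hence

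$$\mathbf E[\,\mathsf{sf}(\text{union of }j\text{ draws from }\pi)\,]\le Z_1+\tfrac j\lambda\,Z_2.\tag{4.5}$$

Since $k\le\lambda$, (3.4) and (4.5) give $\mathbf E[c(E_0)]\le5\cdot\mathsf{OPT}$.

Let $D_0$ be the actual scenario, and put $R=D_0\cup D_1\cup\dots\cup D_k$. For $0\le i\le k$, let $S_i=\bigcup_{j\ne i}D_j$, so that $S_0=S$. The quantities $\xi(S_i,D_i)$ all refer to the same run, namely $\mathsf{Grow}(\frac12\ell_R)$. A moat that is active at time $t$ in this run contains a vertex $v$ with $t<\frac12\ell_{D_j}(v)$ for some $j$. It can then be private for $(S_i,D_i)$ only if $i=j$. Therefore, by Lemma 2.2,

$$\sum_{i=0}^k\xi(S_i,D_i)\le Y(\tfrac12\ell_R)\le\mathsf{sf}(R).$$

The scenarios $D_0,\dots,D_k$ are independent and identically distributed, so the $k+1$ terms on the left have equal expectations. By Lemma 4.2, (4.5) and $\lambda\le k+1$,

$$\lambda\,\mathbf E[c(E_{D_0})]\le\frac{4\lambda}{k+1}\,\mathbf E[\mathsf{sf}(R)]\le\frac{4\lambda}{k+1}\,Z_1+4Z_2\le4\cdot\mathsf{OPT}.$$

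The total expected cost is thus at most $9\cdot\mathsf{OPT}$. The algorithm draws $k$ samples and runs $\mathsf{Grow}$ and $\mathsf{Prune}$ once in each stage, which gives the stated running time. The last sentence of the theorem is proved in Section 4.4. □

### 4.4 Listed Scenarios and Large Inflation

Suppose $\pi$ is a list of $m$ scenarios $D$ with probabilities $p_D$. We show that $m$ samples suffice, however large $\lambda$ is.

Call $D$ *heavy* if $\lambda p_D\ge1$ and *light* otherwise, and let $Q$ be the union of the heavy scenarios. Let $\pi'$ draw each light scenario $D$ with probability $\lambda p_D/m$, and the empty scenario with the remaining probability. In Phase I, take $S$ to be the union of $Q$ and $m$ draws from $\pi'$. Heavy scenarios are then connected by $E_0$, and we buy nothing more for them. Our second-stage cost is therefore $m\cdot\mathbf E_{D\leftarrow\pi'}[c(E_D)]$.

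Now set

$$Z_1=c(E_0^*)+\sum_{D\text{ heavy}}c(E_D^*),\qquad Z_2=\sum_{D\text{ light}}\lambda p_D\,c(E^*_D).$$

Then $Z_1+Z_2\le\mathsf{OPT}$, and the union of $Q$ with $j$ draws from $\pi'$ can be connected at expected cost at most $Z_1+\frac jmZ_2$. This replaces (4.5). The proof in Section 4.3 now applies with $\pi'$ in place of $\pi$, with $m$ in place of both $k$ and $\lambda$, and with $Q$ added to $R$ and to every $S_i$. It again gives expected cost at most $9\cdot\mathsf{OPT}$. □
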